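\documentclass[envcountsame, oribibl]{llncs}

\usepackage{cite}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,mathtools,amssymb}
\usepackage{enumitem}

\title{A Rate-Optimal Estimator for the Generator of a Reversible Particle System Observed at Any Fixed Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning a Generator at Any Fixed Interval}
\institute{}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\states}{\mathcal{X}}
\newcommand{\moves}{\mathcal{E}}
\newcommand{\flips}{\mathcal{F}}
\newcommand{\dir}{\mathcal{D}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prev}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\supnorm}[1]{\lVert #1\rVert_\infty}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

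\begin{document}

\maketitle

\begin{abstract}
We study how to learn the transition rates of an interacting particle system on $n$ sites from one trajectory that is seen only at the multiples of a fixed interval $\tau$. We show that, for every $\tau$ and every reversible system of bounded degree, $N$ snapshots of a stationary trajectory determine all rates up to an error of order $\sqrt{\log(n)/N}$, provided that each move is enabled in a constant fraction of them. This order is optimal, and our estimator attains it in nearly linear time. It needs no mixing assumption, and it allows multi-site moves, hard constraints and conservation laws. For non-degenerate binary systems in which every spin can always flip, we also recover the moves and their interaction neighbourhoods, from $O(\log n)$ snapshots and in time $O(n^2\log n)$. Without reversibility, both tasks can be impossible.
\end{abstract}

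\section{Introduction}

Interacting particle systems are continuous-time Markov chains whose state has $n$ coordinates, and whose transitions change a few coordinates at a rate that depends on a few others~\cite{liggett}. Lattice gases, kinetic spin models and continuous-time Bayesian networks are all of this kind. The generator, or \emph{rate matrix}, $Q$ of such a system has exponentially many rows, but only $O(n)$ parameters.

In this work, we want to learn these parameters from a single trajectory that is recorded at times $0,\tau,2\tau,\ldots$, where $\tau$ is given to us and need not be small. Every site may then change many times between two snapshots. The data concern $\exp(\tau Q)$, which in general does not determine $Q$. Reversibility is known to restore identifiability~\cite{hansen}, but this is far from a learning guarantee: $\exp(\tau Q)$ typically has eigenvalues that are exponentially small in $n$, and the chain may take exponentially long to mix.

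The existing theory for such low-frequency data deals with a fixed finite state space~\cite{bladt} or with diffusions in a fixed dimension~\cite{gobet,nickl}. For large systems there are likelihood-based methods without finite-sample guarantees~\cite{nodelman}. The guarantees that do scale well with $n$ assume that one sees every update~\cite{bgs,gmm1,shen}, or at least every flip~\cite{gmm2}, and their target is the equilibrium distribution. The last of these works treats pairwise models under a restricted class of single-site rules, and leaves more general chains as an open question. Related algorithms for quantum dynamics~\cite{haah,bakshi} need access to evolution times below a threshold that is set by the interactions. To our knowledge, it has remained open whether the generator of a large system can be learned efficiently at an arbitrary sampling interval.

Our two main results show that, for reversible systems of bounded degree, it can. First, if the possible moves are known and are enabled often enough, then $N$ stationary snapshots suffice to estimate all their rates with error $O(\sqrt{\log(n)/N})$, in nearly linear time (Theorem~\ref{thm:rates}). No estimator improves on this order. Secondly, for non-degenerate binary systems in which single spins can always flip, the moves need not be known: they can be found in time $O(n^2\log n)$, whatever the order of the interactions (Theorem~\ref{thm:structure}). Neither result involves a spectral gap, and both extend to other initial distributions at an explicit cost. All proofs are gathered in the appendix.

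These results describe the kinetics of a system, which its equilibrium need not reveal at all. For example, whenever every move has the same rate as its reverse, the uniform distribution is an equilibrium, however strongly the sites interact.

\section{A Short Reminder on Reversible Particle Systems}\label{sec:model}

Let $n\geq2$, write $[n]\coloneqq\{1,\ldots,n\}$ for the set of sites, and let the state space be some $\states\subseteq\Sigma^n$, with $\Sigma$ a finite alphabet. Matrices indexed by $\states$ act on functions on $\states$. We identify a function with the corresponding diagonal matrix, and we write $\one$ for the constant function one.

A \emph{move} is a triple $e=(A,a,b)$, consisting of a \emph{window} $A\subseteq[n]$ and two distinct patterns $a,b\in\Sigma^A$. It is \emph{enabled} in $x$ if $x_A=a$, and it then leads to the state $x^e$ in which $a$ is replaced by $b$. We write $\ind{e}(x)$ for the indicator that $e$ is enabled, and $\bar e\coloneqq(A,b,a)$ for the \emph{reverse} move.

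\begin{definition}[Skeleton]
A set $\moves$ of moves is a \emph{skeleton of degree $d$} if
\begin{enumerate}[label=(\roman*)]
\item $\moves$ is closed under reversal, and $\states$ is closed under the moves in $\moves$;
\item each window has at most $d$ sites, and each site is in the window of at most $d$ moves;
\item no transition $x\to y$ in $\states$ is produced by two different moves.
\end{enumerate}
\end{definition}
Note that $\lvert\moves\rvert\leq dn$. For any $\vartheta\in\reals^\moves$, we let
\begin{equation*}
Q^\vartheta f(x)\coloneqq\sum_{e\in\moves}\vartheta_e\ind{e}(x)\bigl(f(x^e)-f(x)\bigr)
\quad\text{and}\quad T^\vartheta_t\coloneqq\exp(tQ^\vartheta).
\end{equation*}

\begin{definition}[Sparse Reversible Chain]
Fix $\kappa\in(0,1)$. A Markov chain $\{X_t\}_{t\geq0}$ is a \emph{sparse reversible chain} if its rate matrix is $Q=Q^\theta$, for a skeleton of degree $d$ and some $\theta\in[\kappa,1]^\moves$, and if there is a positive probability mass function $\mu$ on $\states$ such that $\mu(x)\theta_e=\mu(x^e)\theta_{\bar e}$ whenever $e$ is enabled in $x$.
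\end{definition}
This covers Glauber, Metropolis and block dynamics, exclusion processes and kinetically constrained models on graphs of bounded degree. The chain need not be irreducible, and $\mu$ is unknown.

We write $T_t\coloneqq T_t^\theta$ and $\inp{f}{g}\coloneqq\sum_x\mu(x)f(x)g(x)$, and we use $\norm{\cdot}$ for the associated norm of functions and of operators. Reversibility makes $Q$ self-adjoint, with
\begin{equation}\label{eq:dirichlet}
\inp{f}{-Qg}=\frac12\sum_{e\in\moves}\sum_{x\in\states}\mu(x)\theta_e\ind{e}(x)\bigl(f(x^e)-f(x)\bigr)\bigl(g(x^e)-g(x)\bigr).
\end{equation}

The distribution $p_0$ of $X_0$ is arbitrary. It enters our bounds only through the logarithm of $M\coloneqq\norm{p_0/\mu}\geq1$. A stationary start has $M=1$. A start from $\mu$ conditioned on a set $B$, such as one phase of the system, has $M=\mu(B)^{-1/2}$. In all cases $M\leq(\min\mu)^{-1/2}$, so that $\log M=O(n)$ for a Gibbs distribution with bounded energy per site.

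\section{Estimation of the Rates from Snapshots}\label{sec:rates}

From here on, the data are the snapshots $Y_t\coloneqq X_{t\tau}$, with $t=0,\ldots,2N$. For a function $g$ and a move $e$, we let
\begin{equation*}
\nu(g)\coloneqq\frac1N\sum_{t=1}^Ng(Y_t)\quad\text{and}\quad\pi_e\coloneqq\nu(\ind{e}).
\end{equation*}
We fix a failure probability $\delta\in(0,1/2]$, and measure errors in units of
\begin{equation*}
\eps\coloneqq\sqrt{\frac{\log(nM/\delta)}{N}}.
\end{equation*}
The letter $C$ denotes a positive constant that may change from line to line. It can depend on $d$, $\kappa$, $\tau$ and on the tuning parameters in the statement at hand, but never on $n$, $N$, $\delta$ or the chain. Running times count arithmetic operations and random draws. In this section, the skeleton is known.

\subsection{Count Estimators}

If the whole path on $[0,t]$ is observed, then the likelihood of $\vartheta$ is~\cite{bladt}
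\begin{equation}\label{eq:likelihood}
\prod_{e\in\moves}\vartheta_e^{\mathsf n_e(t)}\exp\bigl(-\vartheta_e\mathsf d_e(t)\bigr),
\end{equation}
where $\mathsf n_e(t)$ counts the executions of $e$, and $\mathsf d_e(t)$ is the time for which $e$ was enabled. The maximiser is $\mathsf n_e(t)/\mathsf d_e(t)$. Ratios of this kind are also obtained by estimating $(T_h-I)/h$ from transition counts on a grid of step $h$, and letting $h$ tend to zero~\cite{krak}.

In a large system, these transitions have to be counted locally. For $e=(A,a,b)$, let $A^+$ be the union of all windows that meet $A$. Let $\chi_e(x,y)\coloneqq1$ if $e$ is enabled in $x$ and $y$ agrees with $x^e$ on $A^+$, and let $\chi_e(x,y)\coloneqq0$ otherwise. For small $h$, the expectation of $\chi_e(X_0,X_h)/h$ given $X_0=x$ is close to $\theta_e\ind{e}(x)$. Our difficulty is that the only lags in the data are $\tau,2\tau,\ldots$

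\subsection{An Interpolated Estimator}

We will imitate a short lag $h<\min\{1,\tau\}$ by a signed combination of $\ell$ long ones. Its weights are
\begin{equation}\label{eq:weights}
w_k\coloneqq-\frac{h^2\,\omega(h)}{(k\tau)^2(k\tau-h)\,\omega'(k\tau)},
\quad\text{with}\quad
\omega(z)\coloneqq\prod_{j=1}^{\ell}\frac{z-j\tau}{z+j\tau-h}.
\end{equation}
They do not depend on the chain. Nevertheless, reversibility ensures that $\sum_kw_kT_{k\tau}$ is within $2\ell^{-h/\tau}$ of $T_h$ in operator norm. For $N\geq\ell$, we therefore estimate $\pi_e\theta_e$ by
\begin{equation}\label{eq:statistic}
\hat\Phi_e\coloneqq\frac1{Nh}\sum_{t=1}^N\sum_{k=1}^{\ell}w_k\,\chi_e(Y_t,Y_{t+k}).
\end{equation}

\begin{proposition}\label{prop:pilot}
For every $\zeta>0$, there are $h$, $\ell$ and $C$ such that, if $N\geq\ell$, then with probability at least $1-\delta$ we have $\lvert\hat\Phi_e-\pi_e\theta_e\rvert\leq\zeta+C\eps$ for all $e\in\moves$.
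\end{proposition}
The operator norm refers to $\mu$, and a trajectory that does not mix says little about averages under $\mu$. What makes Proposition~\ref{prop:pilot} work is that the trajectory is nonetheless in equilibrium \emph{locally}. Related uses of local stationarity and metastability can be found in~\cite{liu,jayakumar}.

This does not yet give a good rate of convergence. To make the bias $\zeta$ small, we take $h$ of order $\zeta$, and $\ell$ must then be exponential in $\tau/\zeta$.

\subsection{A Rate-Optimal Estimator}

We therefore keep $h$ and $\ell$ fixed, and remove the bias by simulation. For any $\vartheta\in[0,2]^\moves$, reversible or not, let
\begin{equation*}
\Phi_e(\vartheta)\coloneqq\frac1{Nh}\sum_{t=1}^N\sum_{k=1}^{\ell}w_k\sum_{y\in\states}T^\vartheta_{k\tau}(Y_t,y)\chi_e(Y_t,y).
\end{equation*}
The innermost sum is the mean of a Bernoulli variable, which we will see can be sampled in constant expected time. Put $L\coloneqq\lceil\log_2(2N)\rceil$. We write $\tilde\Phi_e(\vartheta)$ for the result of replacing each innermost sum by an average of $L$ fresh samples.

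Our estimator uses a threshold $\rho\in(0,1)$ and two pairs of parameters, $(h,\ell)$ and $(h',\ell')$. The second pair gives a version $\hat\Phi'$ of~\eqref{eq:statistic} that serves only as a starting point. With $(\sym y)_e\coloneqq(y_e+y_{\bar e})/(2\pi_e)$, we compute
\begin{equation}\label{eq:iteration}
\vartheta^0\coloneqq\sym\hat\Phi',\qquad
\vartheta^{m+1}\coloneqq\vartheta^m+\sym\bigl(\hat\Phi-\tilde\Phi(\vartheta^m)\bigr),\qquad
\hat\theta\coloneqq\vartheta^L.
\end{equation}
If $N<\max\{\ell,\ell'\}$, if some $\pi_e$ is below $\rho$, or if an iterate leaves $[0,2]^\moves$, then we stop and return the all-ones vector instead.

\begin{theorem}\label{thm:rates}
For all $d$, $\kappa$, $\tau$ and $\rho$, there are $(h,\ell)$, $(h',\ell')$ and $C$ such that, for every sparse reversible chain and every $N$,
\begin{equation*}
\prob\Biggl(\min_{e\in\moves}\pi_e\geq\rho\ \text{ and }\ \supnorm{\hat\theta-\theta}>C\sqrt{\frac{\log(nM/\delta)}{N}}\Biggr)\leq\delta.
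\end{equation*}
The expected time to compute $\hat\theta$ is at most $CnN\log^2(2N)$.
\end{theorem}

Correcting a biased statistic by simulation is a classical device~\cite{gourieroux,kuk}, and a contraction argument in the maximum norm is used for short evolution times in~\cite{haah}. What is new here is that~\eqref{eq:iteration} contracts for every $\tau$, uniformly in $n$. The reason is that the weights~\eqref{eq:weights} interpolate not only $T_t$, but also its derivative in every direction that preserves $\mu$. The map $\sym$ confines the error to these directions, up to a term of order $\eps$.

Some condition like $\min_e\pi_e\geq\rho$ is unavoidable, because the rate of a move that is never enabled has no effect on the data. The condition can be checked from the snapshots, and in many models it holds automatically.

\begin{proposition}\label{prop:coverage}
For every $s$ there is some $\rho>0$, depending only on $s$, $d$, $\kappa$ and $\tau$, with the following property. If a pattern on at most $s$ sites can be produced from every state by at most $s$ moves, then with probability at least $1-\exp(-N\rho^2/2)$ it appears in at least $\rho N$ of $Y_1,\ldots,Y_N$.
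\end{proposition}
This applies, for instance, to Glauber dynamics for soft-spin models and for the hard-core lattice gas.

\section{Unknown Skeletons and Commutator Tests}\label{sec:structure}

We now drop the assumption that the skeleton is known, and take $\states=\{-1,1\}^n$. For non-empty $F\subseteq[n]$, let $x^F$ be $x$ with the spins in $F$ flipped, and put $\Pi_Ff(x)\coloneqq f(x^F)$ and $\nabla_F\coloneqq\Pi_F-I$. Let $c_F(x)\coloneqq Q(x,x^F)$, and let $\flips$ collect the sets $F$ for which $c_F$ is not identically zero. For $F\in\flips$, the set $A_F$ consists of $F$ and all the sites on which $c_F$ depends. In sub- and superscripts, we abbreviate $\{i\}$ to $i$.

\begin{definition}[Non-Degenerate Spin System]\label{def:spin}
A reversible chain on $\{-1,1\}^n$ is a \emph{non-degenerate spin system} if
\begin{enumerate}[label=(\roman*)]
\item each $A_F$ has at most $d$ sites, and each site is in $A_F$ for at most $d$ sets $F\in\flips$;
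\item each $c_F$ takes values in $\{0\}\cup[\kappa,1]$, and $c_i\geq\kappa$ for all $i\in[n]$;
\item $\supnorm{\nabla_jc_F}\geq\kappa$ for all $F\in\flips$ and $j\in A_F\setminus F$.
\end{enumerate}
Its \emph{canonical skeleton} consists of the moves $(A_F,a,a^F)$ for which $c_F(a)>0$.
\end{definition}
This skeleton has degree at most $d2^d$, so the results of Section~\ref{sec:rates} apply to it. We assume no functional form for the rates. In particular, $c_F$ may depend on its window only through a parity. An exhaustive search over windows takes time $n^{\Theta(d)}$, and with independent samples from $\mu$ such a cost is believed to be necessary~\cite{klivans,gmm1}.

\subsection{Estimators for Words}

For $\Lambda\subseteq[n]$, let $\sigma_\Lambda(x)\coloneqq\prod_{i\in\Lambda}x_i$. A \emph{word of size $s$} is a linear combination, with coefficients in $[-s,s]$, of at most $s$ matrix products
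\begin{equation}\label{eq:product}
\sigma_{\Lambda_0}Q\,\sigma_{\Lambda_1}Q\cdots Q\,\sigma_{\Lambda_r},\qquad 0\leq r\leq s,\quad\lvert\Lambda_0\rvert,\ldots,\lvert\Lambda_r\rvert\leq s.
\end{equation}
A word can be written down without knowing $Q$. It describes several transitions that happen in immediate succession, and yet it can be evaluated from the snapshots.

\begin{proposition}\label{prop:words}
For all $s$ and $\gamma>0$, there is some $C$ such that the following holds if $N\geq C\log(nM/\delta)$. For any adaptively chosen sequence of at most $sn^2$ words $W$ of size $s$, we can compute estimates of $\nu(W\one)$, in time $C\log(n/\delta)$ each, such that with probability at least $1-\delta$ all of them have error at most $\gamma$.
\end{proposition}
We say that a word \emph{passes} if its estimate exceeds $\gamma$ in absolute value.

\subsection{Recovery of the Skeleton}

For a matrix $K$, let $\proj_iK\coloneqq(K-\sigma_iK\sigma_i)/2$. This keeps exactly those entries $K(x,y)$ for which $x_i\neq y_i$. We also write $[K,K']\coloneqq KK'-K'K$. Given a small accuracy $\gamma$ and a large radius $R$, we proceed in three steps.

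\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item For each site $i$, let $U_i$ be the set of sites $j$ for which $\proj_i\proj_jQ$ passes. For each $F$ with $i\in F\subseteq U_i$, form the word
\begin{equation*}
J_F\coloneqq\Bigl(\prod_{j\in F}\proj_j\prod_{j\in U_i\setminus F}(\mathrm{id}-\proj_j)\Bigr)Q,
\end{equation*}
and retain $F$ if $J_F$ passes.
\item Build a graph $\Gamma$ on $[n]$ as follows. Make each retained $F$ a clique. Join $j\notin F$ to all the sites of a retained $F$ if $[J_j,J_F^2]^2$ passes. Join distinct sites $i$ and $j$ if $[J_j,[J_i,Q]]^2$ passes.
\item For each retained $F$, consider the sites within distance $dR$ of $F$ in $\Gamma$. For each pattern $z$ on these sites, with indicator $\ind{z}$, estimate $c_F(z)$ by the ratio of the estimates for the words $\ind{z}J_F$ and $\ind{z}$. Put $j\notin F$ in $A_F$ if flipping $j$ changes some ratio by more than $\kappa/2$, and declare a rate positive if its ratio exceeds $\kappa/2$.
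\end{enumerate}

When $F$ is a single site, the first test in Step~2 is an operator form of the flip-cycle statistic of~\cite{gmm2}. The graph $\Gamma$ need not contain the true interaction graph. Our argument shows that it does connect every site of $A_F$ to $F$ by a path of bounded length.

\begin{theorem}\label{thm:structure}
For all $d$, $\kappa$ and $\tau$, the tuning parameters and $C$ can be chosen such that, for every non-degenerate spin system and every $N\geq C\log(nM/\delta)$, the following holds with probability at least $1-\delta$. Steps~1--3 return the canonical skeleton, in time at most $Cn^2\log(n/\delta)$, and the estimator~\eqref{eq:iteration} for this skeleton satisfies $\supnorm{\hat\theta-\theta}\leq C\sqrt{\log(nM/\delta)/N}$.
\end{theorem}
Since $\mu(x^i)/\mu(x)=c_i(x)/c_i(x^i)$, this also yields the single-site conditional distributions of $\mu$, with an error of the same order.

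\section{Discussion}

For sparse reversible chains, we have found that a fixed sampling interval affects the cost of learning the generator only through a constant factor. Our dependence on $n$ and $N$ cannot be improved, and reversibility cannot be left out.

\begin{proposition}\label{prop:lower}
\begin{enumerate}[label=(\roman*)]
\item For all $d\geq2$, $\kappa$ and $\tau$, there is some $c>0$ such that, for all $n\geq16$ and $N$, every estimator has error at least $c\min\{1,\sqrt{\log(n)/N}\}$ with probability at least $1/2$ on some stationary non-degenerate spin system, even if it is given the skeleton.
\item For $\tau=4\pi$, there are two chains that satisfy conditions (i)--(iii) of Definition~\ref{def:spin} and have the same $T_\tau$, but different windows and rates. One of them is reversible.
\end{enumerate}
\end{proposition}
The second statement is an instance of the familiar aliasing phenomenon~\cite{hansen,bladt}.

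Our results have three limitations. The constants are very large, and we have not tried to track them. Next, a worst-case initial state replaces $\log n$ by a term of order $n$ in Theorem~\ref{thm:structure}, and we do not claim that this is sharp. In both respects, the algorithms of~\cite{gmm1,gmm2} are better when their models apply and the path is fully observed. Finally, for systems with conservation laws or hard constraints, we assume that the skeleton is known, and the bound on $\min_e\pi_e$ remains a condition on the data unless Proposition~\ref{prop:coverage} applies.

\newpage
\appendix

\section{Proofs of Main Results}

We write $\prev_x$ for the expectation given $X_0=x$, and $\partial_v$ for the derivative with respect to $\vartheta$ in the direction $v\in\reals^\moves$. This derivative is taken at $\theta$ unless we say otherwise. Products of vectors in $\reals^\moves$ are entrywise, and we call $u\in\reals^\moves$ \emph{symmetric} if $u_e=u_{\bar e}$ for all $e$.

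For a matrix $K$ and a move $e=(A,a,b)$, we let $K_e(x,y)\coloneqq\chi_e(x,y)K(x,y)$. Equivalently, $K_e=\sum_z\ind{z}K\ind{z^e}$, where $z$ ranges over the patterns on $A^+$ that extend $a$. Both $\{\ind{z}\}$ and $\{\ind{z^e}\}$ are families of mutually orthogonal projections, and therefore
\begin{equation}\label{eq:contraction}
\norm{K_e}\leq\norm{K}.
\end{equation}

We begin with the interpolation property of the weights. Its scalar part is a classical contour argument with a Blaschke product.

\begin{lemma}\label{lem:interpolation}
Let $\Delta^\vartheta\coloneqq\sum_{k=1}^\ell w_kT^\vartheta_{k\tau}-T^\vartheta_h$. Then $\norm{\Delta^\theta}\leq2\ell^{-h/\tau}$. Moreover, $\norm{\partial_{\theta u}\Delta^\vartheta}\leq2\ell^{-h/\tau}$ for every symmetric $u$ with $\supnorm{u}\leq1$.
\end{lemma}
\begin{proof}
Let $g$ be analytic on $\Re z>0$, with $\lvert g(z)\rvert\leq\lvert z\rvert/\Re z$, and consider
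\begin{equation*}
G(z)\coloneqq\frac{h^2\,\omega(h)\,g(z)}{z^2(z-h)\,\omega(z)}.
\end{equation*}
On $\Re z\geq h/2$, this function is meromorphic and $O(\lvert z\rvert^{-2})$ at infinity. Its only residues are $g(h)$ at $h$ and $-w_kg(k\tau)$ at $k\tau$. On the line $\Re z=h/2$ we have $\lvert\omega(z)\rvert=1$ and $\lvert z-h\rvert=\lvert z\rvert$, so $\lvert G(z)\rvert\leq2h\lvert\omega(h)\rvert/\lvert z\rvert^2$. The integral of $\lvert z\rvert^{-2}$ along this line is $2\pi/h$. Hence, by the residue theorem,
\begin{equation*}
\Bigl\lvert g(h)-\sum_{k=1}^\ell w_kg(k\tau)\Bigr\rvert\leq2\lvert\omega(h)\rvert=2\prod_{k=1}^\ell\Bigl(1-\frac{h}{k\tau}\Bigr)\leq2\ell^{-h/\tau}.
\end{equation*}

Now fix real functions $f,f'$ of norm one. The function $g(z)=\inp{f}{\exp(zQ)f'}$ is bounded by one on $\Re z>0$, which gives the first claim.

For the second, put $v\coloneqq\theta u$. Because $u$ is symmetric, \eqref{eq:dirichlet} remains true with $Q^v$ and $v_e$ in place of $Q$ and $\theta_e$. By the Cauchy--Schwarz inequality, any complex functions $\phi,\phi'$ thus satisfy
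\begin{equation*}
\lvert\inp{\phi}{Q^v\phi'}\rvert\leq\norm{(-Q)^{1/2}\phi}\,\norm{(-Q)^{1/2}\phi'}.
\end{equation*}
Duhamel's formula gives
\begin{equation*}
g(z)\coloneqq\inp{f}{\partial_v\exp(zQ^\vartheta)f'}=z\int_0^1\inp{\exp(szQ)f}{Q^v\exp((1-s)zQ)f'}\,\mathrm ds.
\end{equation*}
Since $\int_0^1\lambda\exp(-2s\lambda\Re z)\,\mathrm ds\leq1/(2\Re z)$ for all $\lambda\geq0$, the spectral theorem shows that $\int_0^1\norm{(-Q)^{1/2}\exp(szQ)f}^2\,\mathrm ds\leq1/(2\Re z)$, and likewise for $f'$. Another application of Cauchy--Schwarz yields $\lvert g(z)\rvert\leq\lvert z\rvert/(2\Re z)$, so the scalar bound applies again.\qed
\end{proof}

Next, we turn bounds in $L^2(\mu)$ into bounds along the trajectory. Let $\dir(\phi)\coloneqq\inp{\phi}{(I-T_\tau)\phi}$. The following is a discrete-time form of the Feynman--Kac argument behind transportation-information inequalities~\cite{guillin}.

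\begin{lemma}\label{lem:feynman}
Suppose that $\lvert\inp{\phi^2}{g}\rvert\leq\eta+B\,\dir(\phi)^{1/2}$ for all real $\phi$ with $\norm{\phi}=1$. Then $\prob(\lvert\nu(g)\rvert>\eta+\xi)\leq2M\exp(-N\xi^2/B^2)$ for all $\xi>0$.
\end{lemma}
\begin{proof}
For $\lambda>0$, let $K\coloneqq T_{\tau/2}\exp(\lambda g)T_{\tau/2}$. This operator has the same norm as $\exp(\lambda g/2)T_\tau\exp(\lambda g/2)$. Using $\inp{\phi}{T_\tau\phi}=1-\dir(\phi)$ and Jensen's inequality, we get
\begin{equation*}
\norm{K}=\sup_{\norm{\phi}=1}\frac{\inp{\phi}{T_\tau\phi}}{\inp{\phi^2}{\exp(-\lambda g)}}
\leq\sup_{\norm{\phi}=1}\exp\bigl(\lambda\inp{\phi^2}{g}-\dir(\phi)\bigr)\leq\exp\Bigl(\lambda\eta+\frac{\lambda^2B^2}4\Bigr).
\end{equation*}
By the Markov property, and since $T_{\tau/2}\one=\one$,
\begin{equation*}
\prev\exp\bigl(\lambda N\nu(g)\bigr)=\inp{T_{\tau/2}(p_0/\mu)}{K^N\one}\leq M\norm{K}^N.
\end{equation*}
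Apply Markov's inequality with $\lambda=2\xi/B^2$, and repeat the argument for $-g$.\qed
\end{proof}

We use this for two kinds of functions. Call $K$ a \emph{path operator of size $B$} if it is a sum of at most $B$ operators of the form $f\mapsto\prev_x[\Xi f(X_t)]$, where $t\leq B$ and where $\Xi$ is a functional of the path on $[0,t]$ with $\max_x\prev_x\Xi^2\leq B^2$.

\begin{lemma}\label{lem:averages}
For all $\xi>0$, each of the following holds with probability at least $1-2M\exp(-N\xi^2/C)$:
\begin{enumerate}[label=(\roman*)]
\item $\lvert\nu(K\one)\rvert\leq\norm{K}+\xi$, for a given path operator $K$ of size $B$, with $C=C(B,\tau)$;
\item $\lvert\pi_e\theta_e-\pi_{\bar e}\theta_{\bar e}\rvert\leq\xi$, for a given move $e$, with $C=C(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We check the hypothesis of Lemma~\ref{lem:feynman}, so let $\norm{\phi}=1$. For a summand $K'$ of $K$, and with the chain started from $\mu$,
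\begin{align*}
\bigl\lvert\inp{\phi^2}{K'\one}-\inp{\phi}{K'\phi}\bigr\rvert
&=\bigl\lvert\prev_\mu\bigl[\phi(X_0)\,\Xi\,\bigl(\phi(X_0)-\phi(X_t)\bigr)\bigr]\bigr\rvert\\
&\leq B\bigl(2\inp{\phi}{(I-T_t)\phi}\bigr)^{1/2}.
\end{align*}
Furthermore, $1-\exp(-t\lambda)\leq\max\{1,t/\tau\}(1-\exp(-\tau\lambda))$ for all $\lambda\geq0$. Summing over $K'$ gives $\lvert\inp{\phi^2}{K\one}\rvert\leq\norm{K}+C\dir(\phi)^{1/2}$, which proves (i).

For (ii), let $g\coloneqq\theta_e\ind{e}-\theta_{\bar e}\ind{\bar e}$ and $\dir_e(\phi)\coloneqq\sum_x\mu(x)\theta_e\ind{e}(x)(\phi(x^e)-\phi(x))^2$. Reversibility and Cauchy--Schwarz give
\begin{equation*}
\lvert\inp{\phi^2}{g}\rvert=\Bigl\lvert\sum_x\mu(x)\theta_e\ind{e}(x)\bigl(\phi(x)^2-\phi(x^e)^2\bigr)\Bigr\rvert\leq\bigl(2\dir_e(\phi)\bigr)^{1/2}.
\end{equation*}
For any $f$, the value $\dir_e(f)=\dir_{\bar e}(f)$ is at most $2\norm{f}^2$ and, by~\eqref{eq:dirichlet}, at most $\inp{f}{-Qf}$. Split $\phi=\phi_0+\phi_1$ according to whether the eigenvalues of $-Q$ are at most one or larger. Since $1-\exp(-\tau\lambda)\geq(1-\exp(-\tau))\min\{\lambda,1\}$, we find that
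\begin{equation*}
\dir_e(\phi)\leq2\inp{\phi_0}{-Q\phi_0}+4\norm{\phi_1}^2\leq\frac{4\dir(\phi)}{1-\exp(-\tau)}.
\end{equation*}
So the hypothesis holds with $\eta=0$.\qed
\end{proof}

We also need some consequences of sparsity, which follow from the usual graphical construction~\cite{liggett}. Call a move $e'$ \emph{$r$-near} to $e=(A,a,b)$ if there is a sequence of at most $r$ windows that ends with the window of $e'$, such that the first meets $A^+$ and every other one meets its predecessor. The number of such moves is bounded in terms of $r$ and $d$.

\begin{lemma}\label{lem:local}
Fix $e\in\moves$, $x\in\states$ and $t\leq t_0$, and let $p(\vartheta)\coloneqq(T^\vartheta_t)_e\one(x)$. There is some $C=C(d,t_0)$ such that, at every $\vartheta\in[0,2]^\moves$ and for all $v$ with $\supnorm{v}\leq1$:
\begin{enumerate}[label=(\roman*)]
\item $\lvert\partial_vp\rvert\leq C$ and $\lvert\partial_v^2p\rvert\leq C$;
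\item $\lvert\partial_vp\rvert\leq C/r$ if $v$ vanishes on the moves that are $r$-near to $e$;
\item $\lvert p-t\vartheta_e\ind{e}(x)\rvert\leq Ct^2$ and $\lvert\partial_vp-tv_e\ind{e}(x)\rvert\leq Ct^2$;
\item a Bernoulli variable with mean $p(\vartheta)$ can be sampled in expected time $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give every move an independent Poisson clock of rate two. A ring of $e'$ is accepted with probability $\vartheta_{e'}/2$, and an accepted ring executes $e'$ if that move is enabled. This produces a chain with rate matrix $Q^\vartheta$, and $p(\vartheta)$ is the mean of $\chi_e(x,X_t)$ when this chain starts in $x$.

Explore the clocks backwards from time $t$, starting with the set of sites $A^+$. Whenever a move whose window meets the current set rings, record this ring and add the window to the set. Let $Z$ be the number of recorded rings. The exploration does not depend on $\vartheta$ or $x$, and the state on $A^+$ at time $t$ is determined by $x$, the recorded rings and their acceptances. After $j$ rings, the set has at most $d^3+dj$ sites. Hence $Z$ is dominated by the value at time $t$ of a birth process with rates $2d(d^3+dj)$. This value is negative binomial, so each moment of $Z$ is bounded and $\prev[Z(Z-1)]\leq Ct^2$. The exploration and the subsequent forward evaluation take time polynomial in $Z$, which proves (iv).

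Given the recorded rings, the mean of $\chi_e(x,X_t)$ is a $[0,1]$-valued function of the $Z$ acceptance probabilities, and is affine in each of them. Its first and second derivatives in the direction $v$ are thus at most $Z$ and $Z^2$ in absolute value. Taking expectations gives (i). The $j$-th recorded ring belongs to a $j$-near move. In case (ii), the first derivative therefore vanishes unless $Z>r$, and $\prev[Z;Z>r]\leq\prev[Z^2]/r$.

For (iii), suppose first that $e'$ is enabled in $x$ and that $\chi_e(x,x^{e'})=1$. Then $e'$ changes a site of $A$, so its window lies in $A^+$. It follows that $x^{e'}=x^e$, and so $e'=e$. Consequently, on $\{Z\leq1\}$ the conditional mean is $\vartheta_e\ind{e}(x)/2$ if the only recorded ring belongs to $e$, and zero otherwise. The former event has probability $2t+O(t^2)$. The event $\{Z\geq2\}$ contributes at most $\prev[Z(Z-1)]$ to $p$ and to $\lvert\partial_vp\rvert$.\qed
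\end{proof}

Together, these lemmas control both the value and the derivative of $\Phi$ at $\theta$.

\begin{lemma}\label{lem:key}
For every $\zeta>0$, there are $h$, $\ell$ and $C$ such that, if $N\geq\ell$, then with probability at least $1-\delta$, for all $e\in\moves$ and all symmetric $u$:
\begin{enumerate}[label=(\roman*)]
\item $\lvert\hat\Phi_e-\Phi_e(\theta)\rvert\leq C\eps$;
\item $\lvert\pi_e\theta_e-\pi_{\bar e}\theta_{\bar e}\rvert\leq C\eps$;
\item $\lvert\Phi_e(\theta)-\pi_e\theta_e\rvert\leq\zeta+C\eps$;
\item $\lvert\partial_{\theta u}\Phi_e-\pi_e\theta_eu_e\rvert\leq(\zeta+C\eps)\supnorm{u}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C_0$ be the constant of Lemma~\ref{lem:local} for $t_0=1$. Choose $h<\min\{1,\tau\}$ such that $C_0h\leq\zeta/3$, and then $\ell$ such that $2\ell^{-h/\tau}/h\leq\zeta/3$. Below we use $O(n)$ deviation bounds, each of which fails with probability at most $2M\exp(-N\xi^2/C)$. They hold together with probability at least $1-\delta$ once $\xi$ is a large enough multiple of $\eps$.

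For fixed $k$, and with $t$ restricted to one residue class modulo $k$, the variables $\chi_e(Y_t,Y_{t+k})-(T_{k\tau})_e\one(Y_t)$ are martingale differences bounded by one. So (i) follows from the Azuma--Hoeffding inequality. Statement (ii) is Lemma~\ref{lem:averages}(ii).

For the other two statements, we write
\begin{equation}\label{eq:split}
\Phi_e(\vartheta)=\frac1h\nu\bigl((T_h^\vartheta)_e\one\bigr)+\frac1h\nu\bigl(\Delta^\vartheta_e\one\bigr),
\end{equation}
and we assume by homogeneity that $\supnorm{u}\leq1$. By Lemma~\ref{lem:local}(iii), the first term at $\theta$ is within $\zeta/3$ of $\pi_e\theta_e$, and its derivative in the direction $\theta u$ is within $\zeta/3$ of $\pi_e\theta_eu_e$. The matrix $\Delta^\theta_e/h$ is a path operator of bounded size, and its norm is at most $\zeta/3$ by~\eqref{eq:contraction} and Lemma~\ref{lem:interpolation}. Lemma~\ref{lem:averages}(i) therefore gives (iii).

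It remains to bound the derivative of the second term in~\eqref{eq:split}. Split $u=u'+u''$, with $u'$ the restriction of $u$ to the moves that are $r$-near to $e$. Both parts are symmetric, because a move and its reverse have the same window. By Lemma~\ref{lem:local}(ii), we can choose a constant $r$ for which $u''$ contributes at most $\zeta/3$.

The contribution of $u'$ is linear in $u'$. Its absolute value is therefore maximal at a symmetric vector of signs on the $r$-near moves, and there are boundedly many of those. Fix one of them. Differentiating the likelihood~\eqref{eq:likelihood} gives
\begin{equation*}
\partial_{\theta u'}T^\vartheta_tf(x)=\prev_x\bigl[S_tf(X_t)\bigr],\quad\text{with}\quad S_t\coloneqq\sum_{e'\in\moves}u'_{e'}\bigl(\mathsf n_{e'}(t)-\theta_{e'}\mathsf d_{e'}(t)\bigr).
\end{equation*}
The summands of $S_t$ are compensated counting processes without common jumps, so $\prev_xS_t^2$ is at most $t$ times the number of $r$-near moves. It follows that $\partial_{\theta u'}\Delta^\vartheta_e/h$ is a path operator of bounded size. Its norm is at most $\zeta/3$, again by~\eqref{eq:contraction} and Lemma~\ref{lem:interpolation}. By Lemma~\ref{lem:averages}(i), $u'$ contributes at most $\zeta/3+\xi$, which proves (iv).\qed
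\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:pilot}}. Combine statements (i) and (iii) of Lemma~\ref{lem:key}.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:rates}}.
There are $L$ iterations, each with $\lvert\moves\rvert N\ell L$ Bernoulli samples, so the running time follows from Lemma~\ref{lem:local}(iv). The error never exceeds two. We may therefore assume that $\eps$ is below any fixed constant, and hence that $N\geq\eps^{-2}$ is above any fixed constant. Note also that replacing $\delta$ by $\delta/3$ changes $\eps$ by a bounded factor.

Take $(h,\ell)$ from Lemma~\ref{lem:key} with $\zeta\coloneqq\kappa\rho/4$. Assume that the conclusions of that lemma hold, and that $\min_e\pi_e\geq\rho$. Then $\supnorm{\sym y}\leq\supnorm{y}/\rho$ for all $y$. Given the data and the earlier iterations, $\tilde\Phi_e(\vartheta^m)$ is an average of $NL$ independent bounded variables, and its mean is $\Phi_e(\vartheta^m)$. By Hoeffding's inequality and a union bound over $e$ and $m$, we may also assume that all these averages are within $C\eps$ of their means.

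We first analyse one iteration. By construction, every iterate $\vartheta$ satisfies $\pi_e\vartheta_e=\pi_{\bar e}\vartheta_{\bar e}$. Suppose that $\vartheta\in[0,2]^\moves$, let $v\coloneqq\vartheta-\theta$, and define the symmetric vectors $q$ and $u$ by
\begin{equation*}
q_e\coloneqq\frac{\pi_e\theta_e+\pi_{\bar e}\theta_{\bar e}}2\geq\kappa\rho
\quad\text{and}\quad u_e\coloneqq\frac{\pi_e\vartheta_e}{q_e}-1.
\end{equation*}
Then $v_e-\theta_eu_e=\vartheta_e(1-\pi_e\theta_e/q_e)$. Lemma~\ref{lem:key}(ii) thus implies that $\supnorm{v-\theta u}\leq C\eps$, and so $\supnorm{u}\leq\supnorm{v}/\kappa+C\eps$. By Lemma~\ref{lem:local}(i) and Taylor's theorem, $\Phi_e(\vartheta)-\Phi_e(\theta)$ differs from $\partial_{\theta u}\Phi_e$ by at most $C(\eps+\supnorm{v}^2)$. With Lemma~\ref{lem:key}(iv), we conclude that
\begin{equation*}
\supnorm{\Phi(\vartheta)-\Phi(\theta)-\pi v}\leq\frac\zeta\kappa\supnorm{v}+C\bigl(\eps+\supnorm{v}^2\bigr).
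\end{equation*}
Moreover, $\lvert\pi_ev_e-\pi_{\bar e}v_{\bar e}\rvert\leq C\eps$ by Lemma~\ref{lem:key}(ii), so $\supnorm{\sym(\pi v)-v}\leq C\eps$. By Lemma~\ref{lem:key}(i) and the bound on the simulation error, the error $v^+$ of the next iterate is within $C\eps$ of $v-\sym(\Phi(\vartheta)-\Phi(\theta))$. Therefore,
\begin{equation}\label{eq:recursion}
\supnorm{v^+}\leq\tfrac14\supnorm{v}+C_1\bigl(\eps+\supnorm{v}^2\bigr),
\end{equation}
for a constant $C_1\geq1/\kappa$ that does not depend on $(h',\ell')$.

We now take $(h',\ell')$ from Lemma~\ref{lem:key} with $\zeta'\coloneqq\rho/(8C_1)$, and assume its conclusions for this pair as well. Statements (i)--(iii) give $\supnorm{\vartheta^0-\theta}\leq\zeta'/\rho+C\eps$. For small enough $\eps$, this is at most $1/(4C_1)$, and also $\eps\leq1/(8C_1^2)$. By induction, \eqref{eq:recursion} then yields
\begin{equation*}
\supnorm{\vartheta^{m+1}-\theta}\leq\tfrac12\supnorm{\vartheta^m-\theta}+C_1\eps\leq\frac1{4C_1}\leq\frac\kappa4.
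\end{equation*}
In particular, no iterate leaves $[0,2]^\moves$. Finally, $\supnorm{\hat\theta-\theta}\leq2^{-L}+2C_1\eps\leq C\eps$.\qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:coverage}}.
Fix a state, and a sequence of $r\leq s$ moves that produces the pattern from it. The sites of the pattern and the windows of these moves together meet the windows of at most $D\coloneqq ds(1+d)$ moves. In the construction from Lemma~\ref{lem:local}, consider the event that the only rings of those moves during $[0,\tau]$ are the prescribed sequence, in order, and that all of them are accepted. This event produces the pattern at time $\tau$, and it has probability at least $\exp(-2D\tau)(\kappa\tau)^r/r!$. Let $2\rho$ be the minimum of this bound over $0\leq r\leq s$. Given the past, each snapshot then shows the pattern with probability at least $2\rho$, and the Azuma--Hoeffding inequality completes the proof.\qed

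\medskip
We now turn to spin systems, for which $Q=\sum_{F\in\flips}c_F\nabla_F$. If a function depends on at most $m$ sites, then at most $dm$ terms of this sum act on it non-trivially. Each of them adds at most $d$ sites and at most doubles the maximum norm. Hence, if $\Lambda_0,\ldots,\Lambda_r$ together contain at most $s_0$ sites, with $s_0\geq d$, and if $k=k_1+\cdots+k_r$, then
\begin{equation}\label{eq:factorial}
\supnorm{\sigma_{\Lambda_0}Q^{k_1}\sigma_{\Lambda_1}\cdots Q^{k_r}\sigma_{\Lambda_r}\one}\leq\prod_{l=0}^{k-1}2d(s_0+ld)\leq(2ds_0)^k\,k!.
\end{equation}

\noindent\emph{Proof of Proposition~\ref{prop:words}}.
By linearity, and after replacing $\gamma$ by $\gamma/s^2$, it suffices to treat products $W$ of the form~\eqref{eq:product}. There are at most $n^C$ of them. Let $W_h$ be obtained from $W$ by replacing every $Q$ by $(T_h-I)/h$. Expanding the exponentials, and using~\eqref{eq:factorial} and the multinomial theorem, we get
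\begin{equation*}
\supnorm{W_h\one-W\one}\leq\sum_{k>r}h^{k-r}(Cr)^k.
\end{equation*}
Choose $h$ such that this is at most $\gamma/5$. Next, let $\tilde W$ be obtained from $W_h$ by replacing every $T_h$ by $\sum_kw_kT_{k\tau}$. By Lemma~\ref{lem:interpolation}, we can choose $\ell$ such that $\norm{\tilde W-W_h}\leq\gamma/5$.

Multiplying out shows that $\tilde W-W_h$ is a path operator of bounded size. By Lemma~\ref{lem:averages}(i), $\nu(\tilde W\one)$ is within $2\gamma/5$ of $\nu(W_h\one)$, except with probability $2M\exp(-N/C)$. Multiplying out also shows that $\tilde W\one(x)=\prev_x[\Xi(Y_0,\ldots,Y_{s\ell})]$, where $\Xi$ is an explicit bounded function of boundedly many spins. By the Azuma--Hoeffding inequality on the residue classes modulo $s\ell$, the average $\frac1N\sum_{t=1}^N\Xi(Y_t,\ldots,Y_{t+s\ell})$ is within $\gamma/5$ of $\nu(\tilde W\one)$, except with probability $C\exp(-N/C)$.

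For $N\geq C\log(nM/\delta)$, these bounds hold for all products at once with probability at least $1-\delta/2$. To answer a query, we evaluate the average on $C\log(n/\delta)$ fresh, uniformly random indices $t$. By Hoeffding's inequality, with probability at least $1-\delta/2$ this adds at most $\gamma/5$ to each of the $O(n^2)$ errors.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:structure}}.
We start by fixing the parameters. Let $\beta\coloneqq\kappa^3(\kappa/4)^d/2$ and $\alpha\coloneqq1/(4d^2)$. There is an even polynomial $P$ such that
\begin{equation}\label{eq:bernstein}
\bigl\lvert\,\lvert\lambda\rvert-P(\lambda)\bigr\rvert\leq\frac\beta4\exp(\alpha\lvert\lambda\rvert)\quad\text{for all }\lambda\in\reals.
\end{equation}
This is a classical case of Bernstein's weighted approximation problem. Indeed, suppose that a finite signed measure annihilates all the functions $\lambda^m\exp(-\alpha\lvert\lambda\rvert)$. Its product with $\exp(-\alpha\lvert\lambda\rvert)$ then has a Fourier transform that is analytic in a strip and whose derivatives at zero all vanish, so the measure is zero. These functions therefore span a dense subspace of $C_0(\reals)$, and~\eqref{eq:bernstein} follows by taking even parts.

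Let $m_*\coloneqq\max\{1,\deg P\}$ and $R\coloneqq1+4m_*$. We will see that, as long as the estimates have error at most $\gamma$, the sizes of the sets $U_i$ and the degrees of $\Gamma$ are bounded in terms of $d$ alone. Hence there is some $s$, depending only on $d$ and $R$, such that Steps~1--3 use at most $sn^2$ words of size $s$, and such that all patterns below involve at most $s$ sites. Take $\rho$ from Proposition~\ref{prop:coverage} for this $s$. The accuracy $\gamma<\kappa\rho/2$ is chosen last, and the constants that multiply powers of $\gamma$ below do not depend on it.

Any pattern can be produced by single flips. By Propositions~\ref{prop:coverage} and~\ref{prop:words} and a union bound, we may therefore assume, at a cost of $\delta/2$ in probability, that every pattern on at most $s$ sites has frequency at least $\rho$, and that all estimates have error at most $\gamma$. In particular,
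\begin{equation}\label{eq:positive}
\nu(g)\geq\rho\supnorm{g}\quad\text{for all $g\geq0$ that depend on at most $s$ sites.}
\end{equation}
A word with $W\one=0$ does not pass, and a word that does not pass has $\lvert\nu(W\one)\rvert\leq2\gamma$. We also note that $\mu(x^i)/\mu(x)\in[\kappa,1/\kappa]$, so every pattern on at most $d$ sites has $\mu$-probability at least $(\kappa/2)^d$.

\smallskip
\emph{The retained sets.}
We have $(\proj_i\proj_jQ)\one=\sum_{F\ni i,j}c_F$. This function either vanishes or has maximum at least $\kappa$. By~\eqref{eq:positive}, $U_i$ is therefore the union of the sets in $\flips$ that contain $i$. It follows that $J_F=c_F\Pi_F$ and, by~\eqref{eq:positive} again, that exactly the sets in $\flips$ are retained.

\smallskip
\emph{The edges of $\Gamma$.}
We say that a matrix \emph{acts on} a set of sites if it is the tensor product of a matrix on those spins with the identity on the others. Matrices that act on disjoint sets commute. Let $g_F(x)\coloneqq(c_F(x)c_F(x^F))^{1/2}$, which takes values in $\{0\}\cup[\kappa,1]$ and is invariant under flipping $F$. Then $J_F^2=g_F^2$, so
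\begin{equation}\label{eq:firsttest}
[J_j,J_F^2]=(\nabla_jg_F^2)J_j\quad\text{and}\quad[J_j,J_F^2]^2=-g_j^2\,(\nabla_jg_F^2)^2.
\end{equation}
This vanishes unless $j\in A_F$. Similarly, $[J_j,[J_i,Q]]$ vanishes unless $A_j$ meets some $A_F$ that meets $A_i$. So the degrees of $\Gamma$ are indeed bounded in terms of $d$. From here on, all distances refer to $\Gamma$.

\smallskip
\emph{What the missing edges imply.}
Conjugation $K\mapsto\mu^{1/2}K\mu^{-1/2}$ turns $J_F$ and $Q$ into the symmetric matrices
\begin{equation*}
H_F\coloneqq g_F\Pi_F\quad\text{and}\quad H\coloneqq\sum_{F\in\flips}H_F-V,\quad\text{with}\quad V\coloneqq\sum_{F\in\flips}c_F.
\end{equation*}
We measure conjugated matrices in the Euclidean operator norm. Our aim is to show that $H$ is, term by term, close to a matrix whose terms have diameter at most four.

Suppose that $j\notin F$ is not joined to all the sites of $F$. Then~\eqref{eq:firsttest} and~\eqref{eq:positive} give $\kappa^2\rho\supnorm{\nabla_jg_F^2}^2\leq2\gamma$, and hence $\supnorm{\nabla_jg_F}\leq C\gamma^{1/2}$. Let $g_F^\circ$ be obtained from $g_F$ by setting all such spins to $+1$, and let $H_F^\circ\coloneqq g_F^\circ\Pi_F$. Since $g_F$ depends on at most $d$ spins, $H_F^\circ$ is within $C\gamma^{1/2}$ of $H_F$. Moreover, $H_F^\circ$ acts on the ball of radius one around any site of $F$.

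Now let $i$ and $j$ be at distance at least five. Every $[H_i^\circ,H_F^\circ]$ acts on the ball of radius three around $i$, and so commutes with $H_j^\circ$. Also, neither $g_i^\circ$ nor $g_j^\circ$ depends on $x_i$ or $x_j$. Therefore,
\begin{equation*}
\Bigl[H_j^\circ,\Bigl[H_i^\circ,\sum_{F\in\flips}H_F^\circ-V\Bigr]\Bigr]=-g_i^\circ g_j^\circ\,(\nabla_i\nabla_jV)\,\Pi_i\Pi_j,
\end{equation*}
and the square of this matrix is the function $(g_i^\circ g_j^\circ\nabla_i\nabla_jV)^2$. Only boundedly many terms of $H$ contribute to $[H_j,[H_i,H]]$. Hence $[H_j,[H_i,H]]^2$ differs from this function by a matrix of norm at most $C\gamma^{1/2}$ that acts on boundedly many sites. Undoing the conjugation changes the entries of such a matrix by bounded factors, so
\begin{equation*}
\bigl\lVert[J_j,[J_i,Q]]^2\one-(g_i^\circ g_j^\circ\nabla_i\nabla_jV)^2\bigr\rVert_\infty\leq C\gamma^{1/2}.
\end{equation*}
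The word on the left did not pass. Since $g_i^\circ,g_j^\circ\geq\kappa$, and since $\nabla_i\nabla_jV$ depends on at most $d^2$ sites, \eqref{eq:positive} implies that $\supnorm{\nabla_i\nabla_jV}\leq C\gamma^{1/4}$.

Expand $V=\sum_\Lambda\hat V(\Lambda)\sigma_\Lambda$. Only subsets of the sets $A_F$ occur, and $\lvert\hat V(\Lambda)\rvert\leq d$ for non-empty $\Lambda$. Because $\nabla_i\nabla_jV=4\sum_{\Lambda\ni i,j}\hat V(\Lambda)\sigma_\Lambda$, we have $\lvert\hat V(\Lambda)\rvert\leq C\gamma^{1/4}$ whenever $\Lambda$ has diameter at least five. We let
\begin{equation*}
H^\circ\coloneqq\sum_{F\in\flips}H_F^\circ-\sum_{\Lambda\colon\operatorname{diam}\Lambda\leq4}\hat V(\Lambda)\sigma_\Lambda.
\end{equation*}
Each term of $H^\circ$ acts on a set of diameter at most four. Passing from $H$ to $H^\circ$ changes each term by at most $C\gamma^{1/4}$, and does not enlarge the set on which it acts.

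\smallskip
\emph{Every site of $A_F$ is within distance $dR$ of $F$.}
Suppose that some $j\in A_F$ is not. One of the $d$ intervals $(lR,(l+1)R]$, with $0\leq l<d$, contains the distance to $F$ of no site of $A_F$. We can thus partition $A_F$ into sets $U\supseteq F$ and $U'\ni j$ that are more than $R$ apart. For $\Lambda\subseteq A_F$, let
\begin{equation*}
f_\Lambda\coloneqq\sigma_{\Lambda\cap U}\,c_F\quad\text{and}\quad f'_\Lambda\coloneqq\sigma_{\Lambda\cap U'}.
\end{equation*}
A set $F'\in\flips$ that misses $U'$ has $\nabla_{F'}f'_\Lambda=0$. One that meets $U'$ misses $U$, because it is a clique, and then $(\nabla_{F'}f_\Lambda)(\nabla_{F'}f'_\Lambda)=(\nabla_{F'}c_F)(\nabla_{F'}\sigma_\Lambda)$. Expanding $c_F=\sum_{\Lambda\subseteq A_F}\hat c_F(\Lambda)\sigma_\Lambda$ and using~\eqref{eq:dirichlet}, we obtain
\begin{equation*}
\sum_{\Lambda\subseteq A_F}\hat c_F(\Lambda)\inp{f_\Lambda}{-Qf'_\Lambda}
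=\frac12\sum_{F'\colon F'\cap U'\neq\emptyset}\inp{c_{F'}}{(\nabla_{F'}c_F)^2}\geq\frac{\kappa^3}2\Bigl(\frac\kappa2\Bigr)^d,
\end{equation*}
where the inequality keeps only $F'=\{j\}$. The sum on the left has at most $2^d$ terms, and $\lvert\hat c_F(\Lambda)\rvert\leq1$. So there is some $\Lambda$, which we now fix and drop from the notation, such that
\begin{equation}\label{eq:witness}
\lvert\inp{f}{Qf'}\rvert\geq\beta.
\end{equation}

We will contradict this. Let $E_0\coloneqq\sigma_{\Lambda\cap U}H_F$ and $E_{m+1}\coloneqq[H,E_m]$. With $\iota\coloneqq(-1)^{\lvert\Lambda\cap F\rvert}$, the transposes satisfy $E_m^\top=(-1)^m\iota E_m$. The Euclidean unit vector $\psi\coloneqq\mu^{1/2}$ has $H\psi=0$, so $E_m\psi=H^mE_0\psi$. Consequently,
\begin{equation}\label{eq:moments}
\psi^\top[f',E_m]\psi=\bigl(1-(-1)^m\iota\bigr)\inp{f}{Q^mf'}.
\end{equation}
Define $E_m^\circ$ in the same way from $H_F^\circ$ and $H^\circ$, and let $m\leq m_*$. Then $E_m^\circ$ acts on the sites within distance $1+4m\leq R$ of $U$, and so it commutes with $f'$. Furthermore, each site is involved in boundedly many terms of $H$, so $E_m$ is a sum of boundedly many nested commutators of bounded terms. Replacing these terms one at a time shows that $E_m$ is within $C\gamma^{1/4}$ of $E_m^\circ$. By~\eqref{eq:moments},
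\begin{equation}\label{eq:small}
\lvert\inp{f}{Q^mf'}\rvert\leq C\gamma^{1/4}\quad\text{whenever $0\leq m\leq m_*$ and $(-1)^m\iota=-1$.}
\end{equation}

If $\iota=1$, then the case $m=1$ already contradicts~\eqref{eq:witness} for small $\gamma$. If $\iota=-1$, then~\eqref{eq:small} covers all even $m\leq m_*$, and so $\lvert\inp{f}{P(Q)f'}\rvert\leq C\gamma^{1/4}$. By~\eqref{eq:factorial}, $\norm{\exp(-\alpha Q)f'}\leq\sum_{m\geq0}(2d^2\alpha)^m=2$. Since the spectrum of $Q$ is non-positive, \eqref{eq:bernstein} gives $\norm{(-Q-P(Q))f'}\leq\beta/2$. As $\norm{f}\leq1$, we find that $\lvert\inp{f}{Qf'}\rvert\leq\beta/2+C\gamma^{1/4}$. For small $\gamma$, this again contradicts~\eqref{eq:witness}.

\smallskip
\emph{Conclusion.}
The sites considered in Step~3 thus include $A_F$. For each pattern $z$ on them, we have $\nu(\ind{z}J_F\one)=c_F(z)\nu(\ind{z})$ and $\nu(\ind{z})\geq\rho$. For small $\gamma$, every ratio in Step~3 is therefore within $\kappa/5$ of $c_F(z)$. By conditions (ii) and (iii) of Definition~\ref{def:spin}, all the comparisons with $\kappa/2$ come out correctly, and the canonical skeleton is returned. The running time follows from Proposition~\ref{prop:words}. Finally, $\min_e\pi_e\geq\rho$ by~\eqref{eq:positive}. The canonical skeleton is not random, so Theorem~\ref{thm:rates} applies to it with failure probability $\delta/2$, and this gives the bound on $\supnorm{\hat\theta-\theta}$.\qed

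\medskip
\noindent\emph{Proof of Proposition~\ref{prop:lower}}.
For (i), let $0<\eta\leq(1-\kappa)/3$. For each $j\in[n]$, consider independent spins, started uniformly, of which spin $j$ flips at rate $\kappa+3\eta$ and all others at rate $\kappa$. These $n$ systems have the same skeleton. A spin with rate $r$ changes between consecutive snapshots with probability $(1-\exp(-2r\tau))/2$, independently over time. So the Kullback--Leibler divergence between the data of any two of these systems is at most $CN\eta^2$. For $\eta=c\min\{1,\sqrt{\log(n)/N}\}$ with $c$ small, this is at most $\log(n)/4$. An estimate with error below $\eta$ identifies $j$. By Fano's inequality, there is some $j$ for which this fails with probability at least $3/4-\log2/\log n\geq1/2$.

For (ii), take $n=d=2$ and $\kappa=1/4$, and allow only single flips, with rates
\begin{equation*}
c_1(x)=\tfrac12+\lambda x_1x_2\quad\text{and}\quad c_2(x)=\tfrac12-\lambda x_1x_2,\qquad\lambda\in\{0,\tfrac14\}.
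\end{equation*}
The chain with $\lambda=0$ is reversible. In both cases, $Q\sigma_1=-\sigma_1-2\lambda\sigma_2$, $Q\sigma_2=-\sigma_2+2\lambda\sigma_1$ and $Q\sigma_{\{1,2\}}=-2\sigma_{\{1,2\}}$. Hence $\lambda$ enters $T_\tau$ only through a rotation of the span of $\sigma_1$ and $\sigma_2$ by the angle $2\lambda\tau$. For $\tau=4\pi$, this rotation is the identity for both values of $\lambda$.\qed

\end{document}
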